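# The capacity of topologically ordered recursive maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-organizing map for structured data (SOMSD) is known to simulate every automaton on binary trees with $m$ letters and $n$ states. The known construction uses $O(mn^3)$ neurons on a planar lattice, takes two steps per vertex, and is not topologically ordered. We construct smaller maps on square lattices which take one step per vertex. They preserve lattice distances up to any fixed range with any fixed accuracy, keep more distant neurons apart, and quantize every input to within a small fraction of the distance between neighboring neurons. We also determine the worst-case size of such maps up to constant factors. It is $\Theta(mn^{8/3})$ for scalar labels and $m\le n^{1/4}$. It is $\Theta(mn^2+m^{1/2}n^{5/2})$ if the letters may be encoded as vectors and $m\le 2^n$, and this upper bound holds for all $m$. The results concern the existence of maps, not their training.

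*Key words:* self-organizing map, recursive models, tree automata, topology preservation, thick embeddings

## 1 Introduction

Self-organizing maps serve two purposes at once. They quantize data by prototypes, and they arrange the prototypes on a lattice so that neighboring neurons have similar contents. The SOM for structured data (SOMSD) carries this idea over to trees: a vertex is presented together with the lattice positions of the winners of its children (Hagenbuchner, Sperduti, and Tsoi, 2003). This feedback turns the map into a computing device, and one may ask what it can compute and at what cost.

For supervised networks, the number of neurons needed to implement automata has been studied in detail (Horne and Hush, 1993; Gori, Küchler, and Sperduti, 1999). For SOMSD, the basic result is due to Hammer, Micheli, Sperduti, and Strickert (2004, Theorem 9). It states that a planar map with $O(mn^3)$ neurons simulates any automaton on binary trees with $m$ letters and $n$ states, provided that each input vertex is replaced by two. Related capacity results for sequences can be found in (Strickert and Hammer, 2005; Hammer et al., 2005).

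As its authors point out, the simulating map is not topologically ordered. They also show that ordered maps of fine granularity compare trees mainly by their topmost parts (Hammer et al., 2004, Theorem 3). A similar Markovian organization has been analyzed for the recursive SOM (Tiňo, Farkaš, and van Mourik, 2006). It might therefore seem that a map has to give up its order if it is to run an arbitrary automaton.

This article shows that order up to any fixed lattice distance is compatible with every tree automaton, and it determines the cost. We call a map *faithful* if it is ordered in this sense and has fine granularity (Definition 1). Faithful maps on square lattices simulate all automata without delay. With scalar labels, as in the original construction, $O(mn^{8/3})$ neurons suffice for $m\le n^{1/4}$. With labels of logarithmic dimension, $O(mn^2+m^{1/2}n^{5/2})$ neurons suffice for all $m$. Both bounds are optimal among faithful maps, the second one for $m\le2^n$.

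Geometrically, the task is to lay a large sheet through prescribed points without letting it come close to itself. Such thick embeddings were introduced for graphs by Kolmogorov and Barzdin (1967) and extended to complexes by Gromov and Guth (2012) and Portnoy (2024). From this work we borrow the volume obstruction, routing parallel to the coordinate axes, and the plan of first bounding overlaps and then perturbing into general position. The additional difficulty here comes from the feedback. The prescribed points are tuples of positions on the sheet itself, and the automaton dictates which part of the sheet must pass through each of them.

We first define the dynamics and the notion of order. Then we give the two constructions, followed by the lower bounds.

## 2 Dynamics and order

### 2.1 Winner computation

A tree over $A=\{1,\dots,m\}$ is either the empty tree $\xi$ or has the form $a(t_1,t_2)$ with $a\in A$. The neurons of a SOMSD are identified with the points of a square lattice $\{0,\dots,L\}^2$, so their number is $N=(L+1)^2$. Letters are encoded by a map $e:A\to\mathbb R^p$. Neuron $i$ has a weight in $\mathbb R^p$ and two contexts in $\mathbb R^2$, which together form its *content* $z_i\in\mathbb R^{p+4}$.

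We use squared Euclidean distances for labels and contexts. Their weighting factors $\alpha,\beta>0$ can be absorbed by multiplying codes and weights by $\sqrt{\alpha/\beta}$, so we take $\alpha=\beta=1$. Fix a vector $I(\xi)=r_\xi\in\mathbb R^2$. The *input* of $t=a(t_1,t_2)$ is
$$x(t)=(e(a),I(t_1),I(t_2)).$$
The *winner* $I(t)$ is the neuron whose content is closest to $x(t)$. Ties are broken by a fixed order of the neurons. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector.

### 2.2 Faithful maps

**Definition 1** *Assume that $0<\varepsilon\le1/10$. A SOMSD is* $\varepsilon$-faithful *with* mesh *$h>0$ if, for all neurons $i,j$ and all nonempty trees $t$,*
$$(1-\varepsilon)\,h\min\{|i-j|,1/\varepsilon\}\le|z_i-z_j|\le h\,|i-j|,\tag{O}$$
$$|x(t)-z_{I(t)}|\le\varepsilon h.\tag{G}$$

By (O), two distinct neurons have contents at distance at most $h$ exactly if they are lattice neighbors. For pairs with $|i-j|\le R\le1/\varepsilon$, the squared distances $|i-j|^2$ and $h^{-2}|z_i-z_j|^2$ differ by at most $2\varepsilon R^2$. Thus (O) gives the ordering hypothesis of (Hammer et al., 2004, Theorem 3) on any prescribed range and with any prescribed accuracy. Condition (G) is the granularity hypothesis of that theorem, measured relative to the mesh.

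Faithful maps also tolerate noise: moving each content and each input by at most $h/6$ changes no winner.

The truncation in (O) is necessary. This follows from the contraction argument behind the theorem just cited.

**Proposition 2** *Assume that a map satisfies (G), and (O) with $|i-j|$ in place of the minimum. Then its winner depends only on a bounded number of top levels of the tree.*

**PROOF.** Let $X$ be the set of winners. If $h<5$, the inputs $(e(1),i,j)$ with $i,j\in X$ are more than $2\varepsilon h$ apart, so they have different winners. Hence $|X|\ge|X|^2$ and $|X|=1$.

Let $h\ge5$. Suppose that two trees have the same root label and that the values of $I$ on corresponding subtrees are at most $d$ apart. Then their winners are at most $(\sqrt2d+0.2h)/(0.9h)\le d/3+1/4$ apart. By iteration, trees which agree on sufficiently many top levels have winners at distance less than $1$. $\square$

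## 3 Capacity

**Definition 3** *A* tree automaton *has a finite state set $S$, an initial state $s_0$, a set of accepting states, and a function $\delta:A\times S\times S\to S$. The empty tree has state $s_0$. If $t_1,t_2$ have states $s,s'$, then $a(t_1,t_2)$ has state $\delta(a,s,s')$. We call $\tau=(a,s,s')$ a* transition *with* output *$\delta(\tau)$. A SOMSD* simulates *the automaton if there is a set of neurons which contains the winner of a nonempty tree exactly when the state of that tree is accepting.*

No delay is allowed in this definition. Acceptance by a single neuron is treated in Corollary 11.

**Theorem 4** *Fix $0<\varepsilon\le1/10$. Assume that an automaton with $m$ letters and $n\ge2$ states is given.*

*(a) If $m\le n^{1/4}$, it is simulated by an $\varepsilon$-faithful SOMSD with $p=1$, equally spaced letter codes, and $O(mn^{8/3})$ neurons.*

*(b) For every $m$, it is simulated by an $\varepsilon$-faithful SOMSD with $p=O(\log(mn))$ and $O(mn^2+m^{1/2}n^{5/2})$ neurons.*

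*The implied constants depend only on $\varepsilon$.*

**Theorem 5** *Assume that $n$ is sufficiently large and $1\le m\le2^n$. Then there is an automaton with $m$ letters, $n$ states, and one accepting state for which the following holds, whatever the letter codes.*

*(a) If $m\le n$, every faithful SOMSD with $p=1$ which simulates it has $\Omega(mn^{8/3})$ neurons.*

*(b) Every faithful SOMSD which simulates it has $\Omega(mn^2+m^{1/2}n^{5/2})$ neurons, regardless of $p$.*

*The constants are absolute. Part (a) remains true, with a constant depending on $\gamma\ge1$, if we only assume that distinct neurons have contents at least $h/\gamma$ apart, that lattice neighbors have contents at most $\gamma h$ apart, and that each input is within $\gamma h$ of its winner's content.*

### 3.1 Arrangement of states

Each state will own a region of the lattice. To give these regions equal size, we first even out the numbers of incoming transitions. An automaton with $m$ letters and $n$ states is *balanced* if each state is the output of at most $20mn$ transitions.

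**Lemma 6** *Assume that an automaton has $n_0$ states and that $n\ge2n_0$. Then there is an equivalent automaton with $n$ states, each of which is the output of at most $16mn$ transitions.*

**PROOF.** By Brouwer's fixed point theorem, there is a probability vector $\mu$ with
$$\mu_u=\frac1{2n_0}+\frac1{2m}\sum_{\delta(a,s,s')=u}\mu_s\mu_{s'}\qquad(u\in S).$$
Round the numbers $n\mu_u\ge1$ up or down to integers $n_u$ with sum $n$. Then $n\mu_u/2\le n_u\le2n\mu_u$. Replace $u$ by $n_u$ copies. The number of new transitions which must lead to a copy of $u$ is
$$\sum_{\delta(a,s,s')=u}n_sn_{s'}\le8mn^2\mu_u\le16mn\,n_u.$$
Distribute them evenly among these copies. One copy of $s_0$ is initial, and all copies of accepting states are accepting. $\square$

We may thus assume that the automaton is balanced and that $n$ is a sufficiently large power of $16$. This costs only a constant factor. The next lemma reduces the simulation to a geometric problem.

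**Lemma 7** *Assume that $\Phi\subset\mathbb Z^2$ is a finite set of* fields, *$\pi:\Phi\to S$ is onto, $e_0:A\to\mathbb R^p$ is injective, and $U>0$. Assume that each transition $\tau$ is assigned a field $f_\tau$ with $\pi(f_\tau)=\delta(\tau)$. Let vectors $Z(i)$, indexed by a square lattice, satisfy (O) with mesh $g$. Suppose that for every $(a,f,f')\in A\times\Phi^2$ there is a neuron $i$ with*
$$Z(i)=(e_0(a),f,f'),\qquad|i-Uf_\tau|\le\varepsilon gU/2,\qquad\tau=(a,\pi(f),\pi(f')).$$
*Then the contents $z_i=UZ(i)$ and the codes $e=Ue_0$, with a suitable $r_\xi$, form an $\varepsilon$-faithful SOMSD which simulates the automaton.*

**PROOF.** Condition (O) holds with $h=Ug$. Choose $f_0\in\pi^{-1}(s_0)$ and put $r_\xi=Uf_0$. Define the field of $\xi$ to be $f_0$, and the field of a nonempty tree to be $f_\tau$, where $\tau$ is the transition at its root. We show by induction that $I(t)$ is within $\varepsilon h/2$ of $U$ times the field of $t$.

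If the subtrees of $t=a(t_1,t_2)$ have fields $f,f'$, then $x(t)$ is within $\varepsilon h$ of the content of the neuron belonging to $(a,f,f')$. All other contents are at distance at least $(1-2\varepsilon)h$ from $x(t)$. So this neuron wins, which proves the induction step and (G). The winner determines $(a,f,f')$, and hence the state of $t$. $\square$

If (O) were not required, one could take $\Phi=S$, give each transition one neuron near $U\delta(\tau)$ with $U=O(\sqrt{mn})$, and move all other contents far away. This uses $O(mn^2)$ neurons. The excess in Theorem 5 is therefore caused by the order.

### 3.2 Vector labels

We use two standard results. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun, 1934). Any $N$ points in a Euclidean space admit a linear map into dimension $O(\theta^{-2}\log N)$ which multiplies each of their distances by a factor in $[1-\theta,1+\theta]$ (Johnson and Lindenstrauss, 1984).

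**PROOF of Theorem 4(b).** Write $n=k^2$ and take $\Phi=S=\{0,\dots,k-1\}^2$ and $f_\tau=\delta(\tau)$. For $\tau=(a,s,s')$ let $y_\tau=(\mathbf e_a,s,s')$, where $\mathbf e_a$ is the $a$th unit vector of $\mathbb R^m$. These points are at least $1$ apart.

Put $R=1/\varepsilon$, $\theta=\varepsilon/8$, and $g=\varepsilon(1+2\theta)(1+\theta)$. Choose $R_1\ge2R$ so large that
$$(1-\theta)\min\{r,R\}\le R_1\sqrt{2-2\exp(-r^2/(2R_1^2))}\le r\qquad(r\ge0).\tag{1}$$
Let $R_2=10R_1^2/\theta$ and $D=\lceil2R_2+1/(\theta\varepsilon)\rceil$.

*Positions of the winners:* Let $\rho=\lceil(n/m)^{1/4}\rceil$ and $T=\lceil k/\rho\rceil$, so that $T^2\le4\sqrt{mn}$. Number the points of $\{0,\dots,T-1\}^2$ by $0,\dots,T^2-1$ along a Hamiltonian path of this grid, and call the numbering $\nu$. For $q_\tau=(\nu(\lfloor s/\rho\rfloor),\nu(\lfloor s'/\rho\rfloor))$ we have
$$|y_\tau-y_{\tau'}|\le\rho\,(4+|q_\tau-q_{\tau'}|).$$

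Consider the transitions with a given output. Assign distinct points $v_\tau\in\{0,\dots,\lceil\sqrt{20mn}\rceil\}^2$ to them so that $\sum\langle q_\tau,v_\tau\rangle$ is maximal. Exchanging two points shows that $\langle q_\tau-q_{\tau'},v_\tau-v_{\tau'}\rangle\ge0$. As in the parametrization of monotone sets by Minty (1962), it follows that
$$|(q_\tau+v_\tau)-(q_{\tau'}+v_{\tau'})|\ge\max\{1,|q_\tau-q_{\tau'}|\}\qquad(\tau\ne\tau').$$

Set $i_\tau=U\delta(\tau)+5D\rho(q_\tau+v_\tau)$ and $L=kU$. Here $U=O(\rho\sqrt{mn})$ is an integer so large that $|i_\tau-U\delta(\tau)|\le\varepsilon gU/2\le U/4$ and $U/2\ge D(2k+2)$. For equal as well as for different outputs we obtain
$$|i_\tau-i_{\tau'}|\ge D\,|y_\tau-y_{\tau'}|.\tag{2}$$
The number of neurons is $O(mn^2\rho^2)=O(mn^2+m^{1/2}n^{5/2})$.

*Contents:* By (2), the discs of radius $R_2$ around the $i_\tau$ are disjoint. Also by (2), the map which equals $y_\tau$ on the disc of $\tau$ is $\theta\varepsilon$-Lipschitz. Extend it to $G:\mathbb R^2\to\mathbb R^{m+4}$ with the same constant.

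The Gaussian kernel is positive semidefinite, so there are vectors $\varphi(i)$ with
$$\langle\varphi(i),\varphi(j)\rangle=R_1^2\exp(-|i-j|^2/(2R_1^2)).$$
Their distances are given by the middle term of (1). Put
$$\psi(i)=\varphi(i)-\sum_\tau\max\{0,1-|i-i_\tau|/R_2\}\,\varphi(i_\tau).$$
Then $\psi(i_\tau)=0$, and the sum is $\theta/(10R_1)$-Lipschitz. Let $Z=(G,\varepsilon\psi)$, where the coordinates of $\psi$ count as weight coordinates. This map is $\varepsilon(1+2\theta)$-Lipschitz. We claim that
$$|Z(i)-Z(j)|\ge\varepsilon(1-2\theta)\min\{|i-j|,R\}.$$

For $|i-j|\le10R_1$ this follows from (1). Let $|i-j|>10R_1$. If $i$ and $j$ lie in different discs, then $|G(i)-G(j)|\ge1=\varepsilon R$. Otherwise $\psi(i)-\psi(j)=\varphi(i)-\varphi(j)-c\varphi(i_\tau)$ for some $\tau$ and $|c|\le1$. One of the two neurons, say $i$, is at least $5R_1$ away from $i_\tau$. The inner product with $\varphi(i)/R_1$ then gives
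$$|\psi(i)-\psi(j)|\ge R_1(1-\exp(-50)-\exp(-12.5))\ge R.$$

Finally, apply the Johnson–Lindenstrauss map to the $N$ weights, which include the letter codes. The result satisfies (O) with mesh $g$, because
$$\frac{(1-2\theta)(1-\theta)}{(1+2\theta)(1+\theta)}\ge1-6\theta.$$
Lemma 7 completes the proof. $\square$

### 3.3 Scalar labels

For $p=1$, there are no spare coordinates to separate different parts of the sheet, and we must control how much of it passes through each part of $\mathbb R^5$. For a map $G$ from a square to $\mathbb R^5$, define the *load* at scale $r$ by
$$\lambda_r(G)=r^{-2}\sup_{y}\ \operatorname{area}\{x:|G(x)-y|\le r\}.$$
*Dilating* $G$ by $r$ means passing to $x\mapsto rG(x/r)$. This preserves the Lipschitz constant and turns $\lambda_1$ into $\lambda_r$. The coordinates of $\mathbb R^5$ are numbered $0,\dots,4$, with $0$ for the label.

We need three lemmas. The first gives a rough layout with evenly distributed load. The second separates overlapping layers. The third turns a map of bounded load into an ordered one.

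**Lemma 8** *For each $0<\eta<1$ there is $K_0\ge1$ with the following property. Assume that $b=2^J$ with $J$ sufficiently large, and that a balanced automaton with $S=\{0,\dots,b^2-1\}^2$, $n=b^4$, and $m\le b$ is given. Let $\sigma\le(4/3)^J$ be a positive integer. Put $\Phi=\{0,\dots,\sigma b^2-1\}^2$ and $\pi(f)=\lfloor f/\sigma\rfloor$. Then there are a positive integer $\ell\le K_0\sqrt m\,b^2/\sigma$ and a map $G:[0,\sigma b^2\ell]^2\to\mathbb R^5$ such that:*

*(1) The Lipschitz constant of $G$ is bounded by an absolute constant, and $\lambda_1(G)\le K_0n$.*

*(2) Each transition $\tau=(a,s,s')$ has a field $f_\tau\in\pi^{-1}(\delta(\tau))$ and a point $v_\tau\in\mathbb Z^2$ with*
$$v_\tau+[0,1]^2\subset\ell\,(f_\tau+[0,\eta]^2),\qquad|G(v_\tau)-(a,s/b,s'/b)|\le2.$$
*These points are at least $2$ apart in the maximum norm.*

**PROOF.** The implied constants in this proof are absolute.

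*Bundles:* For $0\le j\le J$, partition $[0,b)^4$ into dyadic cubes of side $2^j$, said to have level $j$. Locate the transition $(a,s,s')$ at $(s,s')/b$. A cube of level $j$ then holds $16^jn$ transitions for each letter.

Fix a letter and an output. Every transition with this letter and output is a *bundle* of level $0$. Within each cube of level $j\ge1$, collect the bundles of level $j-1$ in groups of nine, leaving at most one group incomplete. These groups are the bundles of level $j$. If a cube of level $j$ holds $M$ of the transitions under consideration, then by induction its number of bundles of level $j$ is at most
$$M/9^j+\sum_{l=0}^{j-1}(16/9)^l\le M/9^j+2(16/9)^j.$$
Summing over outputs, such a cube has at most $3n(16/9)^j$ bundles of level $j$ for each letter. Summing over letters, each output has at most $22mn/9^J$ bundles of level $J$.

*The map on a bundle:* A bundle with letter $a$ and cube $Q$ receives a *port*, a uniformly random point of $\{a\}\times Q$. All ports in this proof are independent. A bundle of level $j$ also receives a square of side $d_j$, where $d_0=1$ and $d_j=3(d_{j-1}+2^j)$. Thus $d_j\le7\cdot3^j$.

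At level $0$, $G$ equals the port on the whole square. At level $j\ge1$, divide the square into nine equal squares. The square of each member is centered in one of them and is surrounded by a collar of width $2^{j-1}$. Across the collar, $G$ passes from the member's port to the bundle's port, linearly in the maximum-norm distance from the inner square. On unused ninths, $G$ equals the bundle's port. In particular, $G$ equals the port on the boundary of every bundle square.

*The map on the whole square:* Arrange square *slots* of side $d_J+2b$ with period $P=d_J+3b\le10\cdot3^J$ in both directions, starting at the origin. Each slot receives a uniformly random port in $[0,m]\times[0,b]^4$. Put
$$q=\lceil5\sqrt m\,b^2/(\sigma3^J)\rceil,\qquad\ell=\lceil q/\eta\rceil P.$$
Since $\sigma3^J\le b^2$, we have $\ell=O(\sqrt m\,b^2/(\eta\sigma))$. The domain therefore has area $O(mn^2/\eta^2)$.

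Each square $\ell(f+[0,\eta]^2)$ contains $q^2$ slots, and $\sigma^2q^2\ge22mn/9^J$. So every bundle of level $J$ with output $u$ can be centered in its own slot, in such a square with $\pi(f)=u$. Join its port to the slot's port across the remaining collar of width $b$. On vacant slots, $G$ equals the slot's port. Between slots we interpolate linearly, and bilinearly where two gaps cross.

Ports joined across a collar or gap are at a distance of at most a constant times its width. Hence $G$ is $O(1)$-Lipschitz. Property (2) holds with $v_\tau$ the lower left corner of the square of $\tau$.

*The load:* Fix a ball $B$ of radius $3$ with center $y\in\mathbb Z^5$. We bound the expected area of $G^{-1}(B)$ in three parts.

First consider the points in bundle squares of level $j$ but outside the squares of their members. Only $O(1)$ pairs $(a,Q)$ can contribute. Each such point is mapped into $B$ with probability $O(16^{-j})$, since one port has weight at least $1/2$. For given $(a,Q)$ there are at most $3n(16/9)^j$ bundles, each with collars of area $O(6^j)$, or with area $1$ if $j=0$. At most $n$ of them are incomplete, and each of these adds area $O(9^j)$. The expected contribution is $O(n(2/3)^j+n(9/16)^j)$, which sums to $O(n)$ over $j$.

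Next consider the points at which some slot port has weight at least $1/4$. Each is mapped into $B$ with probability $O(1/(mn))$, so they contribute $O(n/\eta^2)$.

The remaining points lie in collars around bundles of level $J$, and the slot port has weight $w<1/4$ there. The context coordinates fall into the projection of $B$ with probability $O(1/n)$. Independently of them, the label coordinate is $(1-w)a+wX$ with $X$ uniform in $[0,m]$. For fixed $w$,
$$\sum_{a\in A}\Pr\big(|(1-w)a+wX-y_0|\le3\big)\le9.$$
Each letter has at most $3n^2/9^J$ such collars, all congruent and of area $O(9^J)$. These points contribute $O(n)$.

The expectation is thus at most some $\mu$ with $n\le\mu=O(n/\eta^2)$. Split the area into the contributions of the $P\times P$ periods. Each is at most $100\cdot9^J$, and periods whose two indices agree modulo $2$ contribute independently. By Chernoff's bound, a sum of independent variables in $[0,M]$ with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu/M}$. So the area exceeds $24\mu$ with probability at most $4\cdot2^{-0.06(16/9)^J}$.

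Only $O(32^J)$ balls $B$ can meet the image, and every unit ball lies in a ball of this kind. For large $J$, some choice of ports therefore satisfies (1). $\square$

The next lemma uses the theorem of Beck and Fiala (1981): if every element of a finite set system belongs to at most $d$ sets, the elements can be colored with two colors so that the two counts differ by less than $2d$ in every set.

**Lemma 9** *For every $C\ge1$ there is $C'$ with the following property. Assume that $b$ is a power of two, $K\ge1$, $M$ is a positive integer, and $G:[0,bM]^2\to\mathbb R^5$ is $C$-Lipschitz with $\lambda_b(G)\le CKb^3$. Some cells $v+[0,b]^2$, $v\in b\mathbb Z^2$, are marked, and their corners $v$ are at least $2b$ apart in the maximum norm. Each has a target $y_v\in\mathbb Z^5$ with $|y_v-G(v)|\le Cb$. Suppose that at most $CK$ marked cells have their target in any given ball of radius $b$ and with any given last three coordinates.*

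*Then there is a $C'$-Lipschitz map $F$ on the same domain with $\lambda_1(F)\le C'K$. Moreover, each marked cell contains a square which $F$ maps affinely, without decreasing distances, onto a rectangle containing $y_v+[-b,b]^2\times\{0\}^3$.*

**PROOF.** The implied constants depend only on $C$. Call the lower left corner of a marked cell a marked vertex. We choose $y_v\in\mathbb Z^5$ at the unmarked vertices as well, within distance $b$ of $G(v)$ in every coordinate. The residues modulo $b$ are free and will be fixed below.

*Interpolation:* For $j\in\{0,\dots,4\}$ let $V_j=[jb/5,(j+1)b/5]$. Let $\phi_j:[0,b]\to[0,1]$ rise linearly from $0$ to $1$ on $V_j$ and be constant on either side. On the cell at $v$, let $E_j(v+x)$ be the bilinear interpolant of the $j$th coordinates of the four corner values, evaluated at $(\phi_j(x_1),\phi_j(x_2))$. This defines a continuous, $O(1)$-Lipschitz map $E$.

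Let $t_j(s)$ be the distance from $s$ to $\mathbb R\setminus V_j$. With indices modulo $5$, put
$$P_j(v+x)=t_j(x_1)+t_j(x_2)+\min\{t_{j-1}(x_1),t_{j-1}(x_2)\},$$
$$F=E+\Gamma P-\tfrac{\Gamma b}{20}(1,1,0,0,0),$$
where $\Gamma$ is a large constant. Then $F$ is $O(1)$-Lipschitz and $|F-G|=O(b)$.

A cell consists of 25 *pieces* $v+V_j\times V_l$, one of each *type* $(j,l)$. The *active* coordinates of a piece are $j,l$ if $j\ne l$, and $j,j+1$ if $j=l$. For an inactive coordinate $k$, the function $P_k$ vanishes on the piece. Furthermore, $E_k$ is constant there and equals the $k$th coordinate of one corner value. Which corner it is depends only on $(j,l,k)$.

The active coordinates of $P$ are $(t,t')$ or $(t+t',\min\{t,t'\})$, where $t=t_j(x_1)$ and $t'=t_l(x_2)$. The midlines and diagonals cut the piece into eight triangles. On each of them $P$ is affine and $|P(x)-P(x')|\ge|x-x'|/2$. For large $\Gamma$, the map $F$ decreases no distance within a triangle. So a piece contributes $O(1)$ to the area of the preimage of a unit ball.

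In a marked cell, consider the square $v+[0,b/10]\times[b/5,3b/10]$. Here the last three coordinates of $F$ agree with those of $y_v$. The coordinates $F_0$ and $F_1$ are affine functions of $x_1$ and $x_2$, respectively, with slopes $\Gamma+O(1)$. Relative to $y_v$, both run from $-\Gamma b/20+O(b)$ to $\Gamma b/20+O(b)$, with error terms independent of $\Gamma$. This proves the last assertion.

*Choice of residues:* Divide the pieces into classes according to their type, the cube of the grid $b\mathbb Z^5$ containing $G(v)$, the set of inactive coordinates supplied by a marked vertex, and the residues of these supplied values. A cell has at most one marked corner.

A class with $r$ supplied values has $O(Kb^{3-r})$ pieces. For $r=0$ this follows from the load of $G$, since the cells in question are mapped into one ball of radius $O(b)$. For $r>0$, the target of the marked corner lies in such a ball, and its last three coordinates have $O(b^{3-r})$ possible values. The assumption on the targets gives the bound.

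We now fix the free residues, one coordinate $k$ and one binary digit at a time. Consider each current class in which $k$ is inactive and not supplied by a marked vertex. Its pieces take this coordinate from distinct unmarked vertices, and these vertices form a set. Every vertex lies in at most 25 of the sets, one for each type. Choose the digit by the Beck–Fiala theorem, and split these classes according to it. A class of size $x$ yields classes of size at most $x/2+25$.

A class with $r$ supplied values undergoes $(3-r)\log_2b$ rounds of splitting. Hence all final classes have size $O(K)+50=O(K)$. A final class is determined by its type, its cube, the set of supplied coordinates, and the three inactive residues. For pieces whose images meet a given unit ball, these data have $O(1)$ possible values. Thus $\lambda_1(F)=O(K)$. $\square$

The third lemma combines a fast rotation, in the manner of Nash (1954), with the general position argument of Gromov and Guth (2012). We use the local lemma (Erdős and Lovász, 1975): finitely many events of probability at most $1/(4d)$, each mutually independent of all but at most $d\ge1$ others, can be avoided simultaneously.

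**Lemma 10** *For all $C\ge1$ and $0<\varepsilon\le1/10$ there are an integer $H\ge1$ and $0<g<1$ with the following property. Assume that $M$ is a positive integer, that $G:[0,M]^2\to\mathbb R^5$ is $C$-Lipschitz with $\lambda_1(G)\le C$, and that $G$ maps certain points $x_\omega$ to distinct points of $\mathbb Z^5$. Then there are vectors $Z(i)\in\mathbb R^5$, $i\in\{0,\dots,HM\}^2$, which satisfy (O) with mesh $g$, and neurons $i_\omega$ with $Z(i_\omega)=G(x_\omega)$. Coordinatewise, $\lfloor x_\omega\rfloor\le i_\omega/H\le x_\omega$.*

**PROOF.** For a large integer $Q$, let
$$T(x)=(\cos2\pi Qx_1-1,\ \sin2\pi Qx_1,\ \cos2\pi Qx_2-1,\ \sin2\pi Qx_2,\ 0).$$
The $x_\omega$ are at least $1/C$ apart. So the points $v_\omega=\lfloor Qx_\omega\rfloor/Q$ are distinct zeros of $T$.

Consider the grid of spacing $\mu=1/(100Q)$. Put $\Theta(v_\omega)=G(x_\omega)-G(v_\omega)$. At all other vertices choose $\Theta$ independently and uniformly in the ball of radius $\mu$ around $0$, and interpolate bilinearly. Then $F=T+G+\Theta$ satisfies $F(v_\omega)=G(x_\omega)$.

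The Lipschitz constant of $G+\Theta$ is bounded in terms of $C$ alone. Fix $Q$ so large that it is at most $\varepsilon Q$ and that $|T+\Theta|\le4$. From now on, constants depend only on $C$ and $\varepsilon$. The map $F$ is $(2\pi+\varepsilon)Q$-Lipschitz. Since $|T(x)-T(x')|^2=4\sum_{k=1}^2\sin^2(\pi Q(x_k-x'_k))$, there is a constant $r_0>0$ with
$$|F(x)-F(x')|\ge\begin{cases}(2\pi-2\varepsilon)Q\,|x-x'|&\text{if }|x-x'|\le r_0,\\ 3Q\,|x-x'|&\text{if }\|x-x'\|_\infty\le1/(2Q).\end{cases}$$

All remaining pairs lie in grid squares $\Delta,\Delta'$ without a common corner. If both squares have a corner among the $v_\omega$, their images lie within $0.1$ of different integer points and are at least $0.8$ apart.

Otherwise all corners of one square, say $\Delta$, are random. At each $x\in\Delta$, one corner has weight at least $1/4$. Conditioning on all other vertices shows that $|F(x)-F(x')|\le\kappa$ has probability $O(\kappa^5)$ for fixed $x\in\Delta$ and $x'\in\Delta'$. Take a $\kappa$-net of $\Delta\times\Delta'$ with $O(\kappa^{-4})$ points. By the Lipschitz bound, the event
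$$\operatorname{dist}(F(\Delta),F(\Delta'))\le\kappa$$
has probability $O(\kappa)$ for $\kappa\le1$. It is impossible unless $G(\Delta)$ and $G(\Delta')$ are within distance $9$. By the load bound, each square takes part in $O(1)$ possible events, so each event shares random vertices with $O(1)$ others. For a small constant $\kappa$, the local lemma avoids them all.

Altogether there is a constant $0<\kappa'<1$ such that, for all $x,x'$,
$$|F(x)-F(x')|\ge\min\{(2\pi-2\varepsilon)Q|x-x'|,\kappa'\}.$$
Choose a multiple $H$ of $Q$ with $g:=(2\pi+\varepsilon)Q/H\le\varepsilon\kappa'$. Then $Z(i)=F(i/H)$ and $i_\omega=Hv_\omega$ have the required properties. $\square$

We now apply Lemma 9 twice. The first application brings the sheet to each pair of states. The second makes it visit all $\sigma^4$ pairs of fields which represent that pair.

**PROOF of Theorem 4(a).** By Lemma 6 we may assume the setting of Lemma 8. The number $\eta$ will be fixed at the end. Until then, *all implied constants are absolute*, and $J$ is assumed large in terms of $\eta$.

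Put $K=K_0b$, and let $\sigma$ be the power of two with $K\le\sigma^3<8K$. Since $2^{1/3}<4/3$, we have $\sigma\le(4/3)^J$ for large $J$, so Lemma 8 applies.

*Reaching the states:* Dilate the map of Lemma 8 by $b$. Its load at scale $b$ is at most $K_0n=Kb^3$. Mark the cell at $bv_\tau$ with the target $y_\tau=(ab,s,s')$. A ball of radius $b$ contains at most $9b\le9K$ targets with given last three coordinates. Lemma 9 yields a $C'$-Lipschitz map $F_1$ with $\lambda_1(F_1)=O(\sigma^3)$, where $C'$ is absolute.

*Accumulating area at the targets:* Let $x_\tau$ be the preimage of $y_\tau$ in the affine square of its cell. This square contains the disc of radius $b/C'$ around $x_\tau$. Put $\rho=10\sigma^{3/2}$. For large $J$ we have $2C'\rho\le b$.

Define $\chi$ on the disc of radius $2\rho$ around each $x_\tau$ by moving a point at distance $r$ radially to distance $2\max\{0,r-\rho\}$. Elsewhere let $\chi$ be the identity. Then $\chi$ is $2$-Lipschitz, and $G_2=F_1\circ\chi$ equals $y_\tau$ on the disc of radius $\rho$.

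We claim that $\lambda_1(G_2)=O(\sigma^3)$. Only the modified discs need to be checked. The image of the disc of $\tau$ lies in $y_\tau+[-2C'\rho,2C'\rho]^2\times\{0\}^3$. It meets a given unit ball $B$ for only $O(\rho)$ transitions, because there are $O(\rho)$ choices for coordinate $1$ of $y_\tau$ and $O(1)$ choices for each other coordinate.

Within such a disc, $F_1^{-1}(B)$ has diameter at most $2$. If $y_\tau\notin B$, the part of $G_2^{-1}(B)$ in the disc therefore lies in an annulus of width $1$ and has area $O(\rho)$. There are $O(1)$ transitions with $y_\tau\in B$, and each contributes $O(\rho^2)$. The total is $O(\rho^2)=O(\sigma^3)$.

*Reaching the fields:* The disc of radius $\rho$ around $x_\tau$ contains $\sigma^3$ unit squares with lower left corners in $2\mathbb Z^2$. Dilate $G_2$ by $\sigma$, and mark the resulting cells with the targets
$$\sigma y_\tau+(0,0,o),\qquad o\in\{0,\dots,\sigma-1\}^3.$$
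A ball of radius $\sigma$ contains $O(1)$ targets with given last three coordinates. Apply Lemma 9 with $\sigma$ in place of $b$ and $1$ in place of $K$. It gives a map $F_2$ whose Lipschitz constant and load $\lambda_1(F_2)$ are at most an absolute constant $C_2$.

The rectangles of Lemma 9 also cover all offsets $0,\dots,\sigma-1$ in coordinate $1$. Hence, for every $(a,f,f')\in A\times\Phi^2$, the map $F_2$ takes the value $(\sigma ba,f,f')$ in the square
$$\sigma b\,(v_\tau+[0,1]^2),\qquad\tau=(a,\pi(f),\pi(f')).$$

*Passing to the lattice:* Apply Lemma 10 to $F_2$ and one such point for each $(a,f,f')$. The resulting $H$ and $g$ depend only on $C_2$ and $\varepsilon$, and not on $\eta$. We may therefore fix $\eta=\varepsilon g/3$.

Put $U=H\sigma b\ell$. The neuron belonging to $(a,f,f')$ lies in $U(f_\tau+[0,\eta]^2)$, and so within $\varepsilon gU/2$ of $Uf_\tau$. Lemma 7 applies with $e_0(a)=\sigma ba$. With constants now depending on $\varepsilon$, the side of the lattice is $L=\sigma b^2U=O(\sqrt m\,\sigma b^5)$. Since $\sigma=O(b^{1/3})$,
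$$N=O(m\sigma^2b^{10})=O(mb^{32/3})=O(mn^{8/3}).\qquad\square$$

In terms of the weighting factors, this map encodes the letters by the numbers $1,\dots,m$ and uses $\alpha/\beta=(U\sigma b)^2$.

### 3.4 A single accepting neuron

Hammer et al. (2004) signal acceptance by one neuron, after doubling every vertex. Here three additional vertices in total are enough.

**Corollary 11** *Let $\#$ be a new letter, and put $t^\#=\#(\#(\#(t,\xi),\xi),\xi)$. Within the bounds of Theorem 4, the map can be chosen to have one neuron which wins for $t^\#$ exactly if the tree $t$ over $A$ is accepted.*

**PROOF.** Apply Lemma 6 to obtain $n-2$ states, where $n$ is a suitable power of $16$. Add two states $u,u'$. Put $\delta(\#,s,s_0)=u$ for accepting $s$, and $\delta(\#,u,s_0)=u'$. Distribute the other new transitions evenly among the old states. Each of these receives at most $2(m+1)n$ further transitions, so the automaton is balanced and both constructions apply.

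Let $f^*$ be the field of the transition $(\#,u,s_0)$. The tree $\#(\#(t,\xi),\xi)$ has field $f^*$ exactly if $t$ is accepted. By the proof of Lemma 7, the neuron belonging to $(\#,f^*,f_0)$ is as required. $\square$

### 3.5 Lower bounds

The obstruction is that transitions with nearby inputs usually have different outputs, however the states are placed on the lattice. Given partitions of $A$ and $S$, a *block* is a product of one class of letters and two classes of states.

**Lemma 12** *Assume that $n$ is sufficiently large and $m\le2^n$. Then there is a transition function on $S=\mathbb Z/n\mathbb Z$ such that:*

*(1) $\delta(a,s,0)=s+a$ for all $a,s$.*

*(2) The functions $\delta(a,\cdot,\cdot)$ are pairwise different.*

*(3) For all partitions of $A$ and $S$: if each block has at most $n/4$ outputs, then the numbers of outputs of the blocks sum to at least $mn^2/4$.*

**PROOF.** Choose the $M=mn(n-1)$ values not prescribed by (1) independently and uniformly. Property (2) fails with probability at most $m^2n^{-n(n-1)}=o(1)$.

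Fix the partitions and reveal the random values one by one. Call a step successful if its value is new in its block, or if that block already shows more than $n/4$ values. Whatever happened before, a step succeeds with probability at least $3/4$. By comparison with a binomial variable and Hoeffding's inequality, fewer than $M/2$ steps succeed with probability at most $\exp(-M/8)$.

If each block has at most $n/4$ outputs, every success is a new output of a block. Since $M/2\ge mn^2/4$, property (3) fails for these partitions with probability at most $\exp(-M/8)$. There are at most $m^mn^n\le\exp(mn+n\ln n)$ pairs of partitions, so the total failure probability is $o(1)$. $\square$

**PROOF of Theorem 5.** Take the function of Lemma 12, with initial state $0$ and accepting state $1$. The operation $t\mapsto1(t,\xi)$ increases the state by one. So every state is reached by a nonempty tree, and repeated application of this operation distinguishes any two states. In a simulating map, trees with the same winner consequently have the same state.

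We treat both parts together, using the weaker assumptions in part (a). Let $\Delta$ be the bound on the distance of an input from its winner's content: $\Delta=\gamma h$ in (a), and $\Delta=h/10$ in (b).

A set of inputs of diameter at most $2\Delta$ has $O(1)$ winners, because their contents are within $4\Delta$ of each other. In (a) this is a volume estimate in $\mathbb R^5$. In (b) there is only one winner, since $4\Delta<0.9h$. We draw three consequences.

(i) *A disc of radius $O(h)$ in the lattice contains winners of $O(1)$ states.* Cover it by $O(1)$ sets of diameter at most $2\Delta$. As $I(t)$ ranges over the disc, the trees $1(t,\xi)$ have $O(1)$ winners and hence $O(1)$ states. Their states determine the states of the trees $t$.

(ii) *Each neuron wins for $O(1)$ root labels.* The codes of these labels are within $2\Delta$ of each other. In (a), the leaves with these labels have different states but only $O(1)$ winners. In (b), two such labels give the same winner above any pair of subtrees, so they are equal by Lemma 12(2).

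(iii) *Let $X$ be a set of winners with $O(1)$ points in each disc of radius $h$. Then the inputs $(e(a),i,j)$ with $a\in A$ and $i,j\in X$ have $\Omega(m|X|^2)$ winners.* Indeed, a neuron wins for $O(1)$ letters by (ii), and only $O(1)$ points of $X$ lie within $\Delta$ of each of its contexts.

For each state $s$, fix the winner $x_s$ of a nonempty tree with that state. For $\tau=(a,s,s')$, let $i_\tau$ be the winner of $(e(a),x_s,x_{s'})$. By (i) and (iii), there are $\Omega(mn^2)$ different neurons $i_\tau$.

Let $c\le1$ be a small positive constant, and put
$$\rho=\lfloor cn^{1/3}\rfloor\ \text{ in (a)},\qquad\rho=\lfloor c(n/m)^{1/4}\rfloor\ \text{ in (b)}.$$
If $\rho=0$, the bound $N=\Omega(mn^2)$ already proves the assertion. Otherwise it suffices to show $N=\Omega(mn^2\rho^2)$. The implied constants below do not depend on $c$.

Suppose first that $h\le\rho$. Among the $\Omega(n^2)$ winners, we can greedily select $\Omega(n^2/\rho^2)$ which are more than $\rho$ apart. By (iii), $N=\Omega(mn^4/\rho^4)$. This is enough, since $\rho^6\le n^2$.

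Now suppose that $h>\rho$. Divide the lattice into rectangular tiles with between $\rho$ and $2\rho$ neurons on each side. This is possible for small $c$, as $N=\Omega(n^2)$. There are at most $N/\rho^2$ tiles. By (i), each tile contains winners of $O(1)$ states, and its contents form a set of diameter $O(\rho h)$.

Partition $S$ according to the square of a grid of spacing $\rho h$ which contains $x_s$. By (i), each class has $O(\rho^2)$ states. In (a), partition $A$ in the same way by intervals of length $\rho h$. In (b), keep $A$ as one class.

The transitions $\tau$ with $i_\tau$ in a given tile have inputs within $O(\rho h)$ of each other. They therefore lie in $O(1)$ blocks, and they have $O(1)$ outputs. Hence
$$\sum_{\text{blocks }B}|\delta(B)|=O(N/\rho^2).\tag{3}$$

In (b), a block has $O(m\rho^4)$ transitions, and so at most $n/4$ outputs if $c$ is small.

In (a), consider the tiles which contain a neuron $i_\tau$ with $\tau$ in a given block. All contents of these tiles lie in one ball of radius $O(\rho h)$ in $\mathbb R^5$. Such a ball holds the contents of only $O(\rho^5)$ neurons, so there are $O(\rho^3)$ such tiles. The block thus has $O(\rho^3)$ outputs, which is again at most $n/4$ for small $c$.

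In both cases, Lemma 12(3) bounds the sum in (3) from below by $mn^2/4$. This gives $N=\Omega(mn^2\rho^2)$. $\square$

Some restriction on $m$ in Theorem 4(a) is unavoidable. In a faithful map for this automaton, the argument for (ii) shows that different letter codes are more than $h/5$ apart. For $p=1$ they span a length of at least $(m-1)h/5$. Conditions (G) and (O) then force $N=\Omega(m^2)$, which exceeds any constant multiple of $mn^{8/3}$ when $m=2^n$ and $n$ is large.

## 4 Conclusions

The capacity of SOMSD on binary trees and square lattices depends on the extent of its order:

(1) Fine granularity together with nearly isometric order at all distances confines a map to the top levels of its input.

(2) Fine granularity together with order up to any fixed distance allows every tree automaton to be simulated without delay.

(3) The worst-case size of such maps is $\Theta(mn^{8/3})$ for scalar labels and $m\le n^{1/4}$. It is $\Theta(mn^2+m^{1/2}n^{5/2})$ for vector labels and $m\le2^n$. Both are asymptotically smaller than the earlier bound $O(mn^3)$ for unordered maps with delay.

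Two questions remain. The first is the exact size for scalar labels and $m>n^{1/4}$, where the diameter of the lattice eventually becomes an obstacle. The second concerns learning. Our constants are large, and most neurons never win but serve to connect the winners in an ordered way. We have not shown that Hebbian training finds or maintains such maps. Theorem 5 does apply to every faithful map, however it was trained.

## References

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3:1–8.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627, North-Holland.

Gori, M., Küchler, A., and Sperduti, A. (1999). On the implementation of frontier-to-root tree automata in recursive neural networks. *IEEE Transactions on Neural Networks* 10(6):1305–1314.

Gromov, M. and Guth, L. (2012). Generalizations of the Kolmogorov–Barzdin embedding estimates. *Duke Mathematical Journal* 161(13):2549–2603. arXiv:1103.3423.

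Hagenbuchner, M., Sperduti, A., and Tsoi, A.C. (2003). A self-organizing map for adaptive processing of structured data. *IEEE Transactions on Neural Networks* 14(3):491–505.

Hammer, B., Micheli, A., Neubauer, N., Sperduti, A., and Strickert, M. (2005). Self-organizing maps for time series. In *Proceedings of WSOM 2005*, Paris.

Hammer, B., Micheli, A., Sperduti, A., and Strickert, M. (2004). Recursive self-organizing network models. *Neural Networks* 17(8–9):1061–1085.

Horne, B.G. and Hush, D.R. (1993). Bounds on the complexity of recurrent neural network implementations of finite state machines. In *Advances in Neural Information Processing Systems 6*.

Johnson, W.B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26:189–206.

Kirszbraun, M.D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22:77–108.

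Kolmogorov, A.N. and Barzdin, Ya.M. (1967). On the realization of networks in three-dimensional space. *Problemy Kibernetiki* 19:261–268.

Minty, G.J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29:341–346.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60:383–396.

Portnoy, E. (2024). Sparse maps. arXiv:2407.05137.

Strickert, M. and Hammer, B. (2005). Merge SOM for temporal data. *Neurocomputing* 64:39–71.

Tiňo, P., Farkaš, I., and van Mourik, J. (2006). Dynamics and topographic organization of recursive self-organizing maps. *Neural Computation* 18(10):2529–2567.
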